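# Sharp Exponents for the Domain of Linear Convergence of a Multipliers Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vicente's multipliers method updates the multipliers of the bound constraints and recovers those of the equality constraints from an adjoint equation. Its local convergence theorem requires nondegeneracy, strict complementarity, and an initial multiplier in a small region that does not grow as the penalty parameter $\mu$ decreases. We remove the first two requirements and determine how fast the region can grow. The data are twice continuously differentiable, and the subproblems are minimized exactly in a fixed ball around the solution.

Suppose that the second-order sufficient condition holds at a suitable projection of the initial multiplier onto the multiplier set. Then, for small $\mu$, the method converges linearly from distances of order $\mu^{-1/4}$ to that set. If the set is bounded and the condition holds at all its points, the order is $\mu^{-1/2}$. For the classical multipliers method, which is a special case, the orders are $\mu^{-1/2}$ and $\mu^{-1}$. Examples show that none of the four exponents can be improved.

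**Keywords.** Nonlinear programming, state constraints, multipliers method, degeneracy, strict complementarity, domain of convergence.

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1 Introduction

This paper is about the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in X, \tag{1}$$

where $X\subset\mathbb R^n$ is a convex polyhedron and $c$ takes values in $\mathbb R^m$. The model case comes from optimal control. There $x=(y,u)$ consists of states and controls, $X$ is the nonnegative orthant, and the partial Jacobian $c_y$ is square and nonsingular.

For the model case, Vicente [19] proposed a multipliers method built on a penalty function of Fletcher's type [5]. It updates an estimate $z_y$ of the multipliers of $y\ge0$. His main result [19, Theorem 5.1] assumes three continuous derivatives, nondegeneracy, strict complementarity, and a second-order sufficient condition at a solution $(x^*,z^*)$. For sufficiently small $\mu$, it shows that the subproblem has a locally unique solution $\tilde x$, with multipliers $\tilde z$, that depends smoothly on $(z_y,\mu)$, and that

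$$\|\tilde x-x^*\|+\|\tilde z-z^*\|\le\kappa\mu\|z_y-z_y^*\|\qquad\text{if}\quad\|z_y-z_y^*\|<\min\{\delta,\delta/\mu\}. \tag{2}$$

Vicente observes that this radius falls short of the radius $\delta/\mu$ that Bertsekas [2, Proposition 2.4] obtained for the method of Hestenes [8] and Powell [15] on nondegenerate problems. He leaves degeneracy and the failure of strict complementarity for future research. Avelino and Vicente [1] carried the method and its basic local theory over to general nonlinear programs.

More is known about the classical method. Fernández and Solodov [4] proved linear convergence under second-order sufficiency alone, and Hang and Sarabi [6, 7] extended this to composite problems. Izmailov, Kurennoy, and Solodov [11] weakened the second-order condition to noncriticality for equality constraints, and Rockafellar [18] developed an approach through local duality. These results start from a multiplier close to an optimal one. Kanzow and Steck [13] avoid this restriction for a safeguarded method, under a constraint qualification that makes the multiplier unique. The slow convergence that nonunique multipliers can cause is studied in [10, 12].

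We ask how far from the set $Z$ of optimal multipliers one may start, as a function of $\mu$, and still be sure of linear convergence. Let $d(z)$ be the distance from $z$ to $Z$, and let $\pi(z)\in Z$ be the projection defined in Section 2. We prove linear convergence when $d(z^0)\le\delta\mu^{-\theta}$, for a small $\delta>0$ and the following exponents $\theta$.

| The second-order sufficient condition holds | Vicente's method | Classical method |
|---|---|---|
| on a compact subset of $Z$ that contains $\pi(z^0)$ | $1/4$ | $1/2$ |
| on all of $Z$, and $Z$ is bounded | $1/2$ | $1$ |

The first row needs no constraint qualification, and the compact subset may be a single point. Neither row needs strict complementarity or more than two continuous derivatives. Each exponent is the largest possible under its hypotheses. The entry $1$ is Bertsekas's exponent, here without nondegeneracy. To our knowledge the other three are new; the regions in [4, 6, 19] correspond to $\theta=0$.

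For Vicente's method, the right-hand side of (2) becomes $\kappa\mu\,d(z)(1+d(z))$, and the quadratic term cannot be dropped. We also make the range of $\mu$ explicit. As in [19], subproblems are minimized exactly over a fixed ball. Unlike [4, 6], we do not treat inexact solutions.

Section 2 defines the penalty function, Section 3 expands its gradient, and Section 4 collects its properties. The main theorem and the convergence result are in Section 5, and their sharpness is the subject of Section 6. Section 7 concludes. The Appendix contains the optimality conditions and some standard facts.

## 2 The penalty function

We work under the following hypotheses.

**Assumptions 2.1** *The functions $f$ and $c$ are twice continuously differentiable in an open set $\Omega$. The Jacobian $c'$ has a continuously differentiable right inverse $R:\Omega\to\mathbb R^{n\times m}$, so that $c'(x)R(x)=I$.*

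Let $\ell(x,\lambda)=f(x)+c(x)^\top\lambda$. For $z\in\mathbb R^n$ and $\mu>0$, set

$$\lambda(x,z)=-R(x)^\top(\nabla f(x)-z),\qquad P(x;z,\mu)=\ell(x,\lambda(x,z))+\frac1{2\mu}\|c(x)\|^2 .$$

The penalized problem is

$$\text{minimize } P(x;z,\mu)\quad\text{subject to}\quad x\in X, \tag{3}$$

and the method replaces $z$ by the gradient $\nabla P$, with respect to $x$, at a minimizer. There are three choices of interest.

- In the model case, $R=\begin{pmatrix}c_y^{-1}\\0\end{pmatrix}$ gives the method of [19]. The function $P$ depends on $z=(z_y,z_u)$ only through $z_y$, and $\nabla_yP$ is the update (15) of that paper.
- The choice $R=c'^\top(c'c'^\top)^{-1}$ gives least squares multipliers, as in [1].
- To minimize $f(u)$ subject to $g(u)\in Y$ and $u\in U$, with $Y$ and $U$ polyhedral, take $c=y-g(u)$, $X=Y\times U$, and $R=\begin{pmatrix}I\\0\end{pmatrix}$. Then $\lambda(x,z)=z_y$ and the update is $z_y+c/\mu$. This is the classical method. No rank condition on $g$ is involved.

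We put $\beta=0$ if $R$ is constant and $\beta=1$ otherwise.

Fix a feasible point $x^*\in\Omega$. Write $f^*=f(x^*)$, $\nabla f^*=\nabla f(x^*)$, and

$$J=c'(x^*),\qquad R_*=R(x^*),\qquad W=I-R_*J .$$

Then $JW=0$, $WR_*=0$, and $W^2=W$. Let $T$ be the tangent cone of $X$ at $x^*$, generated by finitely many vectors $g_i$, and let $N=\{z: z^\top g\ge0\text{ for all }g\in T\}$. The multipliers of $c(x)=0$ and of $x\in X$ form the polyhedra

$$\Lambda=\{\lambda:\nabla f^*+J^\top\lambda\in N\},\qquad Z=\nabla f^*+J^\top\Lambda ,$$

which we assume to be nonempty. The element of $\Lambda$ that corresponds to $\bar z\in Z$ is $\lambda(x^*,\bar z)$. For $z\in N$ let $K(z)=\{h\in T:z^\top h=0\}$. Finally, for $z\in\mathbb R^n$ let

$$d(z)=\operatorname{dist}(z,Z),\qquad \pi(z)=\nabla f^*+J^\top\operatorname{proj}_\Lambda\lambda(x^*,z).$$

The map $\pi$ is Lipschitz continuous and is the identity on $Z$.

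Unmarked norms are Euclidean, and $B(x^*;\epsilon)$ is a closed ball. The letter $C$ denotes positive constants that may change from line to line.

## 3 Derivatives of the penalty function

For $\bar z\in Z$ define

$$H(\bar z)=\nabla^2_{xx}\ell(x^*,\lambda(x^*,\bar z)),\qquad M(\bar z,\mu)=\frac1\mu I-R_*^\top H(\bar z)R_*,$$

$$Q(\bar z,\mu)=W^\top H(\bar z)W+J^\top M(\bar z,\mu)J .$$

Although $P$ may have only one continuous derivative, $Q$ acts as its Hessian at $x^*$.

**Lemma 3.1** *Let Assumptions 2.1 hold. Let $\bar z\in Z$, $e=z-\bar z$, and $h=x-x^*$. As $h\to0$,*

$$\nabla P(x;z,\mu)=\bar z+Q(\bar z,\mu)h+J^\top R_*^\top e+o(\|h\|)+\mathcal O(\|h\|\|e\|), \tag{4}$$

$$P(x;\bar z,\mu)=f^*+\bar z^\top h+\tfrac12h^\top Q(\bar z,\mu)h+o(\|h\|^2), \tag{5}$$

*uniformly for bounded $\bar z$ and $1/\mu$.*

**Proof:** Let $\bar\lambda=\lambda(x^*,\bar z)$ and $H=H(\bar z)$. The function

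$$\phi(x)=\lambda(x,\bar z)-\bar\lambda=-R(x)^\top\big(\nabla_x\ell(x,\bar\lambda)-\bar z\big)$$

is continuously differentiable, with $\phi(x^*)=0$ and $\phi'(x^*)=-R_*^\top H$. Since $P(x;\bar z,\mu)=\ell(x,\bar\lambda)+c^\top\phi+\frac1{2\mu}\|c\|^2$, its gradient is

$$\bar z+\Big(H-J^\top R_*^\top H-HR_*J+\frac1\mu J^\top J\Big)h+o(\|h\|).$$

The matrix in parentheses equals $Q(\bar z,\mu)$, and integration gives (5). Formula (4) follows from

$$P(x;z,\mu)=P(x;\bar z,\mu)+c(x)^\top R(x)^\top e. \tag{6}$$

The remainders are uniform because they are affine in $(\bar z,1/\mu)$. $\square$

## 4 Properties of the penalty function

We first describe the penalty parameters that the analysis allows. Let $V(\bar z)$ be the linear span of $JK(\bar z)$. We call $\mu>0$ *admissible at* $\bar z\in Z$ if

$$\gamma^\top M(\bar z,\mu)\gamma>0\quad\text{for all }\gamma\in V(\bar z)\setminus\{0\}, \tag{7}$$

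$$h^\top\Big(Q(\bar z,\mu)-\tfrac12J^\top M(\bar z,\mu)J\Big)h>0\quad\text{for all }h\in K(\bar z)\setminus\{0\}. \tag{8}$$

The factor $\frac12$ corresponds to the doubling of the penalty that is familiar for the classical method on regular problems; see [2, Section 2.2] and [14].

**Lemma 4.1** *Let Assumptions 2.1 hold. The admissible pairs $(\bar z,\mu)$ form a relatively open subset of $Z\times(0,\infty)$, and decreasing $\mu$ preserves admissibility. Some $\mu$ is admissible at $\bar z$ if and only if the second-order sufficient condition holds at $\bar z$.*

**Proof:** By fact (F2) of the Appendix, $K(z)\subset K(\bar z)$ and $V(z)\subset V(\bar z)$ for $z\in Z$ near $\bar z$. Openness follows by continuity. The matrix in (8) equals $W^\top HW+\frac12J^\top MJ$, and $M$ increases as $\mu$ decreases. This gives the monotonicity.

When $Jh=0$, the form in (8) equals $h^\top Hh$. Hence (8) implies the second-order condition. Conversely, assume that condition. For small $\mu$, the matrix $M$ is positive definite. If (8) failed at unit vectors $h_j\in K(\bar z)$ with $\mu_j\to0$, we would have $Jh_j\to0$ and $h_j^\top W^\top HWh_j\le0$. A limit point of $\{h_j\}$ would violate the second-order condition. $\square$

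The next lemma is the analogue of the uniform growth property of the classical augmented Lagrangian [4, 6].

**Lemma 4.2** *Let Assumptions 2.1 hold, and let $\hat\mu$ be admissible at all points of a nonempty compact set $Z_0\subset Z$. There exist $\sigma,\epsilon,r>0$ such that*

$$P(x;\bar z,\hat\mu)\ge f^*+\sigma\|x-x^*\|^2$$

*for all $x\in X\cap B(x^*;\epsilon)$ and all $\bar z\in Z$ with $\operatorname{dist}(\bar z,Z_0)\le r$.*

**Proof:** Otherwise, by (5), there are $\bar z_j\in Z$ and nonzero $h_j\in T$ with $\bar z_j\to z^*\in Z_0$, $h_j\to0$, $h_j/\|h_j\|\to g$, and

$$\bar z_j^\top h_j+\tfrac12h_j^\top Q(\bar z_j,\hat\mu)h_j\le o(\|h_j\|^2).$$

The first term is nonnegative. Division by $\|h_j\|$ gives $g\in K(z^*)$, and division by $\|h_j\|^2$ gives $g^\top Q(z^*,\hat\mu)g\le0$. This contradicts (7)–(8). $\square$

The last lemma explains the choice of $\pi$. It takes the place of a constraint qualification.

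**Lemma 4.3** *Let Assumptions 2.1 hold. There is a constant $C$ such that, for every $z$ and for $\bar z=\pi(z)$, we have $\|z-\bar z\|\le Cd(z)$, and some $g\in K(\bar z)$ satisfies*

$$Jg=-R_*^\top(z-\bar z),\qquad\|g\|\le Cd(z).$$

**Proof:** If $z'\in Z$ is nearest to $z$, then $\|z-\pi(z)\|\le\|z-z'\|+\|\pi(z')-\pi(z)\|\le Cd(z)$.

The polyhedron $\Lambda$ is defined by the inequalities $g_i^\top(\nabla f^*+J^\top\lambda)\ge0$. By the definition of $\pi$, the vector $R_*^\top(z-\bar z)=\lambda(x^*,z)-\lambda(x^*,\bar z)$ is an outer normal to $\Lambda$ at $\lambda(x^*,\bar z)$. It therefore equals $-\sum\alpha_iJg_i$, where $\alpha_i\ge0$ and the sum runs over indices with $g_i^\top\bar z=0$.

By Carathéodory's theorem, the vectors $Jg_i$ in this sum can be taken linearly independent. There are finitely many such families, so $\|\alpha\|\le Cd(z)$. Take $g=\sum\alpha_ig_i$. $\square$

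## 5 The multipliers method

**Algorithm 5.1 (Multipliers method for (1))**

1. Select $z^0\in\mathbb R^n$ and $\mu_0>0$.
2. For $k=0,1,2,\ldots$

   2.1 Compute a local minimizer $x^k$ of (3) with $(z,\mu)=(z^k,\mu_k)$.

   2.2 Set $z^{k+1}=\nabla P(x^k;z^k,\mu_k)$.

   2.3 Select $\mu_{k+1}\in(0,\mu_k]$.

**Assumptions 5.1** *The set $Z_0\subset Z$ is nonempty and compact, and the second-order sufficient condition holds at each of its points. The number $\bar\mu>0$ is admissible at each point of $Z_0$.*

By Lemma 4.1 and compactness, the first sentence implies that every small $\bar\mu$ satisfies the second. Define

$$\omega(z,\mu)=\mu\,d(z)\big(1+\beta d(z)\big)$$

and

$$D(\delta)=\begin{cases}\{(z,\mu):\ 0<\mu\le\bar\mu,\ \ \omega(z,\mu)<\delta\sqrt\mu,\ \ \operatorname{dist}(\pi(z),Z_0)<\delta\}&\text{if }Z_0\ne Z,\\[1mm] \{(z,\mu):\ 0<\mu\le\bar\mu,\ \ \omega(z,\mu)<\delta\}&\text{if }Z_0=Z.\end{cases}$$

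For a small $\delta'>0$, this set contains all pairs with $\mu\le\bar\mu$, $\pi(z)\in Z_0$, and $d(z)\le\delta'\mu^{-\theta}$. Here $\theta$ is read from the table in Section 1, whose two columns of exponents correspond to $\beta=1$ and $\beta=0$.

The proof of the main theorem does not linearize the optimality system. It completes a square, as in Powell's shifted penalty [15], and then compares function values under quadratic growth, a standard device in perturbation analysis [3, Section 4.4]. Here the shift depends on $x$, and this produces the quadratic term in $\omega$.

**Theorem 5.1** *Let Assumptions 2.1 and 5.1 hold. There exist $\epsilon,\delta,\kappa>0$ with the following property. For $(z,\mu)\in D(\delta)$, every solution $\tilde x$ of*

$$\text{minimize } P(x;z,\mu)\quad\text{subject to}\quad x\in X\cap B(x^*;\epsilon) \tag{9}$$

*lies in the interior of the ball, and $\tilde x$ and $\tilde z=\nabla P(\tilde x;z,\mu)$ satisfy*

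$$\|\tilde x-x^*\|+d(\tilde z)\le\kappa\,\omega(z,\mu), \tag{10}$$

$$\|\tilde z-\pi(z)\|\le\kappa\,\omega(z,\mu)/\sqrt\mu . \tag{11}$$

*Suppose in addition that $Z_0=\{z^*\}$, that $f,c\in C^3$ and $R\in C^2$, and that $Q(z^*,\bar\mu)$ is positive definite on the span of $K(z^*)$. Then $\delta$ can be chosen so that $\tilde x$ is unique. Under strict complementarity the hypothesis on $Q$ is automatic, and $\tilde x$ and $\tilde z$ are also continuously differentiable in $(z,\mu)$.*

**Proof:** By Lemma 4.1, some $\hat\mu>\bar\mu$ is admissible on $Z_0$. Take $\sigma,\epsilon,r$ from Lemma 4.2. Reduce $\epsilon$ so that $B=B(x^*;\epsilon)$ lies in $\Omega$, fact (F1) applies on $B$, and the term $o(\|h\|)$ in (4) is $\mathcal O(\|h\|)$ on $B$ for $\hat\mu$ and the multipliers of Lemma 4.2. Let $\delta\le\min\{1,r\}$. We shall reduce $\delta$ finitely many times. The constants below do not depend on $\delta$, $z$, $\mu$, or $\tilde x$.

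Fix $(z,\mu)\in D(\delta)$, and write $\bar z=\pi(z)$, $d=d(z)$, and $\omega=\omega(z,\mu)\le C\delta$. Define $\nu$ by $1/\nu=1/\mu-1/\hat\mu$, so that $\mu\le\nu\le C\mu$. Put

$$L(x)=P(x;\bar z,\hat\mu),\qquad a(x)=R(x)^\top(z-\bar z),\qquad b(x)=c(x)+\nu a(x).$$

By (6),

$$P(x;z,\mu)=L(x)-\frac\nu2\|a(x)\|^2+\frac1{2\nu}\|b(x)\|^2. \tag{12}$$

On $B$ we have

$$\|a\|\le Cd,\qquad\|a'\|\le C\beta d,\qquad\nu\|a'^\top a\|\le C\omega,\qquad\|\nabla L(x)-\bar z\|\le C\|x-x^*\|. \tag{13}$$

*A comparison point.* We construct $\hat x\in X\cap B$ such that

$$\|\hat x-x^*\|\le C\omega,\qquad L(\hat x)-f^*+\frac1{2\nu}\|b(\hat x)\|^2\le C\omega^2. \tag{14}$$

Take $g$ from Lemma 4.3 and set $x'=x^*+\nu g$. Then $\|x'-x^*\|\le C\mu d\le C\omega$, so $x'\in X\cap B$ for small $\delta$. Since $\bar z^\top g=0$, (13) gives $L(x')-f^*\le C\omega^2$. Since $Jg=-a(x^*)$, the first-order terms of $b(x')$ cancel, and $\|b(x')\|\le C\mu^2d^2$. Thus

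$$\frac1{2\nu}\|b(x')\|^2\le C\mu^3d^4\le C\omega^2\,(\mu d^2).$$

If $\beta=1$, then $\mu d^2\le\omega\le C$. If $\beta=0$ and $Z_0\ne Z$, then $\mu d^2=\omega^2/\mu\le1$. In both cases $\hat x=x'$ satisfies (14).

In the remaining case, $a$ is constant and $Z$ is bounded. By (F4), there is $\hat x\in X$ with $c(\hat x)=-\nu a$ and $\|\hat x-x'\|\le C\|b(x')\|\le C\omega^2$. Then $b(\hat x)=0$ and $L(\hat x)\le L(x')+C\omega^2$, so (14) holds again.

*The primal estimate.* Let $\tilde x=x^*+h$ solve (9), and set $p=b(\tilde x)/\nu$. We insert (12) in $P(\tilde x;z,\mu)\le P(\hat x;z,\mu)$ and use Lemma 4.2, (13), and (14):

$$\sigma\|h\|^2+\frac\nu2\|p\|^2\le C\omega^2+\frac\nu2\big(\|a(\tilde x)\|^2-\|a(\hat x)\|^2\big)\le C\omega^2+C\omega\|h\|.$$

Consequently,

$$\|h\|\le C\omega,\qquad\|p\|\le C\omega/\sqrt\mu. \tag{15}$$

For small $\delta$, the point $\tilde x$ is interior to $B$. By (F1), $\tilde z\in N$ and $\tilde z^\top h=0$.

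*The dual estimates.* Differentiation of (12) gives

$$\tilde z=\nabla L(\tilde x)-\nu a'(\tilde x)^\top a(\tilde x)+b'(\tilde x)^\top p. \tag{16}$$

By (13) and (15), $b'(\tilde x)=J+\mathcal O(\omega)$ and

$$\tilde z-\bar z=J^\top p+\mathcal O\big(\omega(1+\|p\|)\big). \tag{17}$$

Multiplying (17) by $W^\top$ removes the term $J^\top p$, and (F3) yields the first inequality below. Multiplying by $R_*^\top$ yields the second, for small $\delta$:

$$d(\tilde z)\le C\omega(1+\|p\|),\qquad\|p\|\le C\big(\|\tilde z-\bar z\|+\omega\big). \tag{18}$$

We claim that $\|p\|\le C$. If $Z_0\ne Z$, this follows from (15) and $\omega<\delta\sqrt\mu$. If $Z_0=Z$, then $\|\tilde z-\bar z\|\le\operatorname{diam}Z+d(\tilde z)$. So (18) gives $\|p\|\le C+C\omega\|p\|$, and the last term is absorbed for small $\delta$.

Now (15) and (18) prove (10). Also, (17) gives $\|\tilde z-\bar z\|\le C(\|p\|+\omega)$, which proves (11) by (15) and $\mu\le\bar\mu$.

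*Uniqueness and smoothness.* Assume the additional hypotheses and write $K=K(z^*)$. We may take $\hat\mu$ so close to $\bar\mu$ that $Q(z^*,\hat\mu)$ is positive definite on the span of $K$. We have

$$\|\bar z-z^*\|+\|\tilde z-z^*\|+\|p\|\le C\delta .$$

This follows from (11) and (15) if $Z\ne\{z^*\}$, and from (10) and (18) if $Z=\{z^*\}$. For small $\delta$, (F2) gives $h\in K(\tilde z)\subset K$. So all solutions of (9) lie in the convex set $G=(x^*+K)\cap B(x^*;\kappa\omega)\subset X$.

Fix one solution $\tilde x$, with its vector $p$, and let $\Psi=L-\frac\nu2\|a\|^2+p^\top b$. Then

$$P(x;z,\mu)=\Psi(x)+\frac1{2\nu}\|b(x)-b(\tilde x)\|^2-\frac\nu2\|p\|^2,\qquad\nabla\Psi(\tilde x)=\tilde z. \tag{19}$$

On $G$, the Hessian $\nabla^2\Psi=\nabla^2L+\mathcal O(\omega+\|p\|)$ tends uniformly to $Q(z^*,\hat\mu)$ as $\delta\to0$. For small $\delta$ it is therefore positive definite on the span of $K$. For $x\in G\setminus\{\tilde x\}$ we obtain

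$$P(x;z,\mu)-P(\tilde x;z,\mu)\ge\Psi(x)-\Psi(\tilde x)>\tilde z^\top(x-\tilde x)\ge0 .$$

Thus the solution is unique, and by compactness it is continuous in $(z,\mu)$.

Under strict complementarity $K$ is a subspace, on which $Q(z^*,\bar\mu)$ is positive definite by (7)–(8). The solution satisfies $\tilde x\in x^*+K$ and $\nabla P(\tilde x;z,\mu)\perp K$. By (19), $\nabla^2P(\tilde x;z,\mu)$ is positive definite on $K$. The implicit function theorem completes the proof. $\square$

Estimate (10) is a contraction only when $\mu$ is small. For the other admissible values we adapt the distance argument of proximal point methods [14, 17] to the matrix $M$.

**Lemma 5.1** *Let Assumptions 2.1 and 5.1 hold, and let $z^*\in Z_0$ and $0<\mu'\le\bar\mu$. There exist $q\in(0,1)$, a neighborhood $U$ of $z^*$, and norms $\|\cdot\|_\mu$, nondecreasing in $\mu\in[\mu',\bar\mu]$, whose distances $d_\mu$ to $Z$ satisfy*

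$$d_\mu(\tilde z)\le q\,d_\mu(z)$$

*for all $z\in U$, all $\mu\in[\mu',\bar\mu]$, and every solution of (9).*

**Proof:** All of $K,V,H,M,Q$ are taken at $z^*$. Let $\Pi$ be the orthogonal projector onto $V$, and let $M_V$ be the restriction of $\Pi M$ to $V$. By (7), $M_V$ is positive definite. By (8), there is $\alpha>0$ with

$$h^\top(2Q-J^\top MJ)h\ge2\alpha\|h\|^2\qquad\text{for }h\in K,\ \mu\le\bar\mu .$$

Choose $\tau>0$ with $\tau\|W^\top HW\|^2\le\alpha$, and define

$$\|e\|_\mu^2=(\Pi R_*^\top e)^\top M_V^{-1}(\Pi R_*^\top e)+\|(I-\Pi)R_*^\top e\|^2+\tau\|W^\top e\|^2 .$$

This is a norm because $e=J^\top R_*^\top e+W^\top e$, and it is nondecreasing in $\mu$.

Write $d=d(z)$. If $d=0$, (10) gives the conclusion. Otherwise let $\bar z\in Z$ be nearest to $z$ in $\|\cdot\|_\mu$, and let $h=\tilde x-x^*$. The remainders below refer to $z\to z^*$ and are uniform in $\mu\in[\mu',\bar\mu]$.

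By Theorem 5.1, $h=\mathcal O(d)$ and $\tilde z\to z^*$. Hence $h\in K$ by (F1)–(F2). Since $\bar z\to z^*$, (4) gives

$$\tilde z-\bar z=Qh+J^\top R_*^\top(z-\bar z)+o(d).$$

Put $\gamma=Jh\in V$ and $\eta=\Pi R_*^\top(z-\bar z)$. We multiply by $h^\top$, $\Pi R_*^\top$, and $W^\top$, noting that $h^\top(\tilde z-\bar z)=-h^\top\bar z\le0$:

$$h^\top Qh+\gamma^\top\eta\le o(d^2),$$

$$\Pi R_*^\top(\tilde z-\bar z)=\eta+M_V\gamma+o(d),\qquad W^\top(\tilde z-\bar z)=W^\top HWh+o(d).$$

The point $z'=\bar z+J^\top(I-\Pi)R_*^\top(\tilde z-\bar z)$ belongs to $Z$. Indeed, a generator $g_i\in K$ has $Jg_i\in V$, so $g_i^\top z'=g_i^\top\bar z\ge0$. Every other generator has $g_i^\top z'>0$ because $z'\to z^*$. Since $(I-\Pi)R_*^\top(\tilde z-z')=0$, we get

$$\begin{aligned}d_\mu(\tilde z)^2\le\|\tilde z-z'\|_\mu^2&\le\eta^\top M_V^{-1}\eta+2\gamma^\top\eta+\gamma^\top M\gamma+\alpha\|h\|^2+o(d^2)\\&\le d_\mu(z)^2-\alpha\|h\|^2+o(d^2).\end{aligned}$$

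On the other hand, (F3) gives $d_\mu(\tilde z)^2\le C\|h\|^2+o(d^2)$. Therefore $(1+\alpha/C)\,d_\mu(\tilde z)^2\le(1+o(1))\,d_\mu(z)^2$. $\square$

**Corollary 5.1** *Let Assumptions 2.1 and 5.1 hold, and let Step 2.1 return any solution of (9). There exist $\delta_0\in(0,\delta]$, $q\in(0,1)$, and $\kappa_0>0$ such that, if $(z^0,\mu_0)\in D(\delta_0)$, then $(z^k,\mu_k)\in D(\delta)$ for all $k$, the sequence $\{z^k\}$ converges to some $z^\infty\in Z$, and*

$$\|x^k-x^*\|+\|z^k-z^\infty\|\le\kappa_0\,q^k\,d(z^0), \tag{20}$$

$$\|x^k-x^*\|+\|z^{k+1}-z^\infty\|\le\kappa_0\,\mu_k\big(1+\beta d(z^k)\big)\|z^k-z^\infty\|. \tag{21}$$

*In particular, $\{z^k\}$ converges q-linearly if $\lim\mu_k<1/\kappa_0$, and q-superlinearly if $\mu_k\to0$.*

**Proof:** On $D(\delta)$ we have $\beta\mu d(z)^2\le C$, and hence $\omega(z,\mu)\le C\sqrt\mu\,d(z)$. Theorem 5.1 and Lemma 4.3 give

$$\|\tilde x-x^*\|+d(\tilde z)\le C\sqrt\mu\,d(z),\qquad\|\tilde z-z\|\le Cd(z). \tag{22}$$

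Choose $\mu'\in(0,\bar\mu]$ so that $d(\tilde z)\le d(z)/2$ when $\mu\le\mu'$. Write $d_k=d(z^k)$ and $\omega_k=\omega(z^k,\mu_k)$.

Suppose first that $\mu_0\le\mu'$. While the iterates stay in $D(\delta)$, each step at least halves $d_k$, $\omega_k$, and $\omega_k/\sqrt{\mu_k}$. If $Z_0=Z$, they never leave. If $Z_0\ne Z$, then (11) and $\pi\circ\pi=\pi$ give

$$\|\pi(z^{k+1})-\pi(z^k)\|\le C\|z^{k+1}-\pi(z^k)\|\le C2^{-k}\omega_0/\sqrt{\mu_0}.$$

In either case there is $\delta_1\in(0,\delta]$ such that a run starting in $D(\delta_1)$ with $\mu_0\le\mu'$ stays in $D(\delta)$.

Suppose now that $\mu_0>\mu'$. For $z^*\in Z_0$, take $U$ from Lemma 5.1, so small that $U\times(0,\bar\mu]\subset D(\delta_1)$. While $z^k\in U$ and $\mu_k>\mu'$, the lemma and the monotonicity of the norms give $d_{k+1}\le Cq^{k+1-j}d_j$ for $j\le k$. By (22), these steps have total length at most $Cd_0$.

Hence runs starting in a smaller open neighborhood $U'$ of $z^*$ remain in $U$, either forever or up to and including the first index with $\mu_k\le\mu'$. From that index on, the first case applies. Finitely many sets $U'$ cover $Z_0$. For small $\delta_0\le\delta_1$ their union contains $z^0$, since $\mu_0>\mu'$ implies $\operatorname{dist}(z^0,Z_0)\le C\delta_0$.

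In all cases, $d_k\le Cq^{k-j}d_j$ for $j\le k$, with common constants $C$ and $q<1$. By (22), $\{z^k\}$ has a limit $z^\infty\in Z$, and $\|z^j-z^\infty\|\le Cd_j$. This inequality and (22) give (20). The same inequality, (10), and $d_k\le\|z^k-z^\infty\|$ give (21). $\square$

With $Z_0=\{\pi(z^0)\}$, the corollary applies to an arbitrarily distant $z^0$, provided that the second-order condition holds at $\pi(z^0)$ and $\mu_0$ is small enough.

These results contain those of [19, Section 5]. Under the assumptions made there, $Z=\{z^*\}$ and $V(z^*)=\mathbb R^m$. The second-order condition of [19] gives $h^\top W^\top HWh>0$ for all $h\in K(z^*)$ with nonzero control part. So $\bar\mu$ is admissible exactly when $M(z^*,\bar\mu)$ is positive definite, that is, when

$$\frac1{\bar\mu}c_y(x^*)^\top c_y(x^*)-\nabla^2_{yy}\ell(x^*,\lambda(x^*,z^*))\quad\text{is positive definite.}$$

Setting the irrelevant component $z_u$ equal to $z_u^*$, we recover (2) from (10), for every such $\bar\mu$. Uniqueness, smoothness, and convergence now hold out to a radius of order $\mu^{-1/2}$.

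## 6 Sharpness of the results

The quadratic term in (10) is attained on a broad class of problems.

**Theorem 6.1** *Let Assumptions 2.1 and 5.1 hold with $Z_0=Z$, and let $z^*\in Z$ and $e\in\mathbb R^n$. Suppose that $x\mapsto\|R(x)^\top e\|^2$ has a positive derivative at $x^*$ along some $g\in K(z^*)$ with $Jg=0$. There exist $s_0,\delta_2,\kappa_1>0$ such that every solution of (9) with*

$$z=z^*+se,\qquad s\ge s_0,\qquad\mu\le\bar\mu,\qquad\mu s^2\le\delta_2$$

*satisfies $\|\tilde x-x^*\|\ge\kappa_1\mu s^2$.*

**Proof:** For $s\ge1$ we have $\omega\le C\mu s^2$, so the proof of Theorem 5.1 applies when $\delta_2$ is small. Since $Z$ is bounded, $z-\bar z=se+\mathcal O(1)$. If $\rho>0$ is the derivative in the statement, then $g^\top a'(\tilde x)^\top a(\tilde x)\ge\rho s^2/4$ for large $s_0$ and small $\delta_2$.

From $Jg=0$ we get $g^\top\bar z=g^\top z^*=0$ and $b'(\tilde x)g=\mathcal O(\|h\|+\mu s)$. We multiply (16) by $g^\top$ and use $\|p\|\le C$:

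$$0\le g^\top\tilde z\le C\|h\|+C\mu s-\rho\mu s^2/4 .$$

The conclusion follows by increasing $s_0$. $\square$

In the model case, $\|R^\top e\|^2=e_y^\top(c_y^\top c_y)^{-1}e_y$. Under the assumptions of [19], the theorem thus applies whenever $c_y^\top c_y$ has a nonzero derivative along some $g\in K(z^*)$ with $Jg=0$. On every such problem, the linear bound in (2) fails if its radius is replaced by one that tends to infinity as $\mu\to0$.

Two examples, both in the model case, show that the four exponents are optimal.

**Example 6.1 (The case $Z_0=Z$).** Let $y,u\ge0$ be scalars, write $t=u-1$, and take

$$f=\tfrac12t^2,\qquad c=\exp(-t)(y-1).$$

The solution $(1,1)$ has $Z=\{0\}$ and satisfies all the assumptions of [19]. The penalty function is

$$P=\tfrac12t^2+z_y(y-1)+\frac1{2\mu}\exp(-2t)(y-1)^2 .$$

A stationary point with $y,u>0$ satisfies $y-1=-\mu z_y\exp(2t)$ and $t\exp(-2t)=\mu z_y^2$. Since $t\exp(-2t)<1$, there is no such point when $z_y\ge\mu^{-1/2}$.

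If instead $c=y-1$, then $\beta=0$ and stationarity gives $y-1=-\mu z_y$. There is no such point when $z_y\ge\mu^{-1}$.

**Example 6.2 (The case $Z_0\ne Z$).** The states are $y_1,y_2$ and the controls are $u_1=1+t$, $v$, and $w$, all nonnegative. Take

$$f=\tfrac12t^2+v^2+v^3+2w,\qquad c_2=y_2+t^2-v^2-w,$$

$$c_1=\exp(-t)(y_1-1)\quad(\beta=1)\qquad\text{or}\qquad c_1=y_1-t\quad(\beta=0).$$

With the second choice, the method is the classical one. At the solution, $t=v=w=y_2=0$ and $\Lambda=\{0\}\times[0,2]$. The Hessian of the Lagrangian is $\operatorname{diag}(0,0,1+2\lambda_2,2-2\lambda_2,0)$, so the second-order condition holds exactly for $\lambda_2<1$. Let $z^*=(0,0,0,0,2)$, which corresponds to $\lambda=0$.

We use a constant $\mu\le1/3$ and start from

$$z^0=(d,0,0,0,2),\qquad d=3\mu^{-1/4}\ \text{ if }\beta=1,\qquad d=3\mu^{-1/2}\ \text{ if }\beta=0 .$$

Then $\pi(z^0)=z^*$ and $d(z^0)=d$. We claim that no run whose primal iterates stay in $B(x^*;1/2)$ converges linearly to $x^*$.

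Consider a local minimizer of (3) in this ball. It has $\tilde z_2=z_2+c_2/\mu\ge0$. If $v=0$, raising $v$ to $s$ changes $P$ by $(1-\tilde z_2)s^2+\mathcal O(s^3)$, so $\tilde z_2\le1$. If $v>0$, stationarity in $v$ gives $\tilde z_2=1+\frac32v$, which forces $y_2=0$. In both cases $\partial P/\partial w=2-\tilde z_2>0$, so $w=0$. Hence one of the following holds:

$$v=0,\qquad z_2+t^2/\mu\le\tilde z_2\le1, \tag{23}$$

$$v>0,\qquad\tilde z_2=1+\tfrac32v=z_2+(t^2-v^2)/\mu. \tag{24}$$

Suppose that the first step satisfies (23), so that $t^2\le\mu$.

- If $\beta=1$, stationarity in $y_1$ and $t$ gives $t(1+2\tilde z_2)=\mu d^2\exp(2t)$. Then $t\ge\mu d^2/3=3\sqrt\mu$.
- If $\beta=0$, stationarity in $t$ gives $t(1+2\tilde z_2)=\tilde z_1\ge\max\{0,d-t/\mu\}$. Then $t\ge\mu d/(1+3\mu)\ge\frac32\sqrt\mu$.

Both conclusions contradict $t^2\le\mu$. So the first step satisfies (24) and produces $z_2^1>1$. This excludes (23) at the next step, and by induction at all later steps.

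By (24), $v_{k-1}\le v_k+\frac2{3\mu}v_k^2$, which implies $1/v_k\le1/v_{k-1}+\frac2{3\mu}$. The claim follows from

$$\|x^k-x^*\|\ge v_k\ge\Big(\frac1{v_0}+\frac{2k}{3\mu}\Big)^{-1}.$$

Finally, under strict complementarity the range of $\mu$ in Corollary 5.1 cannot be enlarged, even for a single problem.

**Theorem 6.2** *Let Assumptions 2.1 hold, let $z^*\in Z$ satisfy strict complementarity and the second-order sufficient condition, and fix $\mu>0$. Suppose that there are $\kappa_0>0$ and $q\in(0,1)$ such that every $z^0$ near $z^*$ starts a run of Algorithm 5.1, with $\mu_k\equiv\mu$, that satisfies (20) for some $z^\infty\in Z$. Then $\mu$ is admissible at $z^*$.*

**Proof:** We use the notation of Lemma 5.1. Now $K$ is a subspace, $V=JK$, and $N\perp K$. The run from $z^0=z^*$ has $x^0=x^*$. By (5), $Q$ is therefore positive semidefinite on $K$.

Take $z^0=z^*+sJ^\top\eta$, with $\eta\in V$ and $s\downarrow0$. By (20), $h^k=x^k-x^*$ and $z^k-z^*$ are $\mathcal O(s)$. By (F1)–(F2), $h^k\in K$ and $z^{k+1}-z^*\perp K$. Put $\eta^k=\Pi R_*^\top(z^k-z^*)$, so that $\eta^0=s\eta$. For each $k$ and each $g\in K$, (4) gives

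$$g^\top Qh^k+(Jg)^\top\eta^k=o(s),\qquad\eta^{k+1}=\eta^k+M_VJh^k+o(s). \tag{25}$$

Suppose that $g\in K$ and $g^\top Qg=0$. Then $Qg\perp K$, and (25) with $k=0$ and $\eta=Jg$ gives $Jg=0$. Hence $g^\top Hg=0$ and $g=0$. So $Q$ is positive definite on $K$. If $V=\{0\}$, the proof is complete.

Otherwise, let the columns of $E$ form a basis of $K$ with $E^\top QE=I$. The operator $S=JEE^\top J^\top$ is positive definite on $V$, and (25) yields

$$\eta^k=s(I-M_VS)^k\eta+o(s).$$

The vector $z^\infty-z^*$ lies in the range of $J^\top$ and is orthogonal to $K$, so $\Pi R_*^\top(z^\infty-z^*)=0$. Letting $s\to0$ in (20), we obtain $\|(I-M_VS)^k\eta\|\le Cq^k\|\eta\|$.

The eigenvalues of $M_VS$ are those of the symmetric operator $S^{1/2}M_VS^{1/2}$, so they lie in $(0,2)$. Their positivity gives (7). They are also the nonzero eigenvalues of $E^\top J^\top MJE$, so the upper bound gives (8). $\square$

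## 7 Conclusions and future work

Under second-order sufficiency, Vicente's method needs neither nondegeneracy nor strict complementarity, and its domain of linear convergence grows as $\mu$ decreases. In the worst case the growth exponent is half that of the classical method. The cause is the term $-\frac\nu2\|a(x)\|^2$ in (12), which perturbs the objective by an amount of order $\mu d(z)^2$ unless it is constant. A second halving occurs when the first step can carry the multiplier along $Z$ to points where the second-order condition fails.

We have not determined whether the exponent $1/4$ improves when $Z$ is unbounded but satisfies the second-order condition everywhere. It would also be useful to find computable stopping tests for the subproblems that preserve the exponents.

## 8 Appendix

The first-order necessary conditions at $x^*$ state that $Z\ne\emptyset$. The *second-order sufficient condition* holds at $\bar z\in Z$ if

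$$h^\top H(\bar z)h>0\quad\text{for all nonzero }h\in K(\bar z)\text{ with }Jh=0 .$$

This is weaker than the condition in [19, Appendix], which does not use the state bounds to restrict $h$. *Strict complementarity* holds at $\bar z$ if $K(\bar z)$ is a subspace. For the orthant, this means that $\bar z_i>0$ whenever $x_i^*=0$.

The proofs use four standard facts.

**(F1)** The sets $X$ and $x^*+T$ coincide in an open ball around $x^*$. If $x^*+h$ lies in this ball and locally minimizes a differentiable function on $X$, then the gradient $z$ there satisfies $z\in N$ and $z^\top h=0$. To see this, test the directions in $T$ and the directions $\pm h$.

**(F2)** If $z^*\in N$, then every $z\in N$ close enough to $z^*$ satisfies $g_i^\top z\ge\frac12g_i^\top z^*$ for all $i$. Hence $z-\frac12z^*\in N$ and $K(z)\subset K(z^*)$.

**(F3)** For any $\bar z\in Z$, we have $Z=\{z\in N:W^\top(z-\bar z)=0\}$, and $W^\top\bar z$ does not depend on $\bar z$. Hoffman's theorem [9] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Thus $d(z)\le C\|W^\top(z-\bar z)\|$ for all $z\in N$ and $\bar z\in Z$.

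**(F4)** If $Z$ is bounded, then $JT=\mathbb R^m$. Otherwise separation would give $\lambda\ne0$ with $J^\top\lambda\in N$, a nonzero recession direction of $Z$. When $JT=\mathbb R^m$, Robinson's stability theorem [16] gives the following. For all $x'\in X$ near $x^*$ and all $\xi\in\mathbb R^m$ near $0$, there is $\hat x\in X$ with $c(\hat x)=\xi$ and $\|\hat x-x'\|\le C\|c(x')-\xi\|$.

## References

[1] C. P. Avelino and L. N. Vicente, *Updating the multipliers associated with inequality constraints in an augmented Lagrangian multiplier method*, J. Optim. Theory Appl., 119 (2003), pp. 215–233.

[2] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] D. Fernández and M. V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22 (2012), pp. 384–407.

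[5] R. Fletcher, *A class of methods for nonlinear programming with termination and convergence properties*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970.

[6] N. T. V. Hang and M. E. Sarabi, *Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems*, SIAM J. Optim., 31 (2021), pp. 2665–2694.

[7] N. T. V. Hang and M. E. Sarabi, *Convergence of augmented Lagrangian methods for composite optimization problems*, arXiv:2307.15627, 2023.

[8] M. R. Hestenes, *Multiplier and gradient methods*, J. Optim. Theory Appl., 4 (1969), pp. 303–320.

[9] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[10] A. F. Izmailov, *On the limiting properties of dual trajectories in the Lagrange multipliers method*, Comput. Math. Math. Phys., 51 (2011), pp. 1–20.

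[11] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, *Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption*, Comput. Optim. Appl., 60 (2015), pp. 111–140.

[12] A. F. Izmailov and E. I. Uskov, *On the influence of the critical Lagrange multipliers on the convergence rate of the multiplier method*, Comput. Math. Math. Phys., 52 (2012), pp. 1504–1519.

[13] C. Kanzow and D. Steck, *Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization*, Math. Program., 177 (2019), pp. 425–438.

[14] T. Pennanen, *Local convergence of the proximal point algorithm and multiplier methods without monotonicity*, Math. Oper. Res., 27 (2002), pp. 170–191.

[15] M. J. D. Powell, *A method for nonlinear constraints in minimization problems*, in Optimization, R. Fletcher, ed., Academic Press, New York, 1969, pp. 283–298.

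[16] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

[17] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[18] R. T. Rockafellar, *Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming*, Math. Program., 199 (2023), pp. 375–420.

[19] L. N. Vicente, *Local analysis of a new multipliers method*, European J. Oper. Res., 143 (2002), pp. 432–451.
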